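# On the Fundamental Limits of Device-to-Device Private Caching with Coded Placement and Repeated Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

In device-to-device (D2D) private caching, $K$ users with caches of $M$ files jointly hold a library of $N$ files and serve one another without learning one another's demands. Wan, Sun, Ji, Tuninetti and Caire found the order of the optimal load for one request per user. For $N>K$ and $M<2N/K$, their converse needs uncoded placement and colluding users.

This paper drops both restrictions and lets the caches serve a sequence of requests, updating themselves from the broadcasts. Put $m=(KM-N)/(K-1)$, and let $\varphi$ interpolate $1/(2m+1)$ linearly between consecutive multiples of $1/2$. We show that the optimal long-run load per round is at least $(N-m)\varphi(m)$. For all parameters, this bound is tight to within an additive $K$ and to within a factor of $3$. It is therefore asymptotically exact when $K=o(N)$ and $KM=(1+o(1))N$.

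For any fixed number of rounds, we determine the achievable loads of all rounds but the last, up to terms independent of $N$. The last round is exceptional. For a single request, with interactive queries allowed, we find the exact two-user tradeoff for all $N$ and $M$. In the same setting, the optimal load tends to $K-\min\{1,m\}$ as $N\to\infty$ with $K$ and $m$ fixed.

## I. Introduction

A peer-to-peer network fills its caches rarely and answers requests often. A limit on private delivery should therefore say what privacy costs over the life of the caches, whatever they store.

### A. Brief review of coded caching models

*1) Networks without privacy constraints.* Coded caching began with the shared-link scheme of Maddah-Ali and Niesen [2]. Yu, Maddah-Ali and Avestimehr found the optimal load under uncoded placement [4] and bounded the gain from coded placement by about two [5]. Ji, Caire and Molisch removed the server [3].

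*2) Shared-link networks with privacy constraints.* Demands can be hidden among virtual users [6], [7]. They can also be masked by *privacy keys*, which are cached random combinations of the files [8]. Small caches are studied in [9].

*3) D2D networks with privacy constraints.* Wan *et al.* [1] formulated the private D2D problem. Their virtual-user Scheme A is order optimal unless $N>K$ and $M<2N/K$. In that regime they prove a factor of $18$ under uncoded placement and user collusion. They also show that a key-based scheme, Scheme C, can beat every uncoded placement by an unbounded factor, and they ask for converse bounds for arbitrary placement.

*4) Repeated requests.* Gholami *et al.* [10] point out that many private caching schemes leak when reused. In private information retrieval with client preprocessing, a client replaces spent hints by streaming the database [11], [12]; see [13] for lower bounds. That setting has a server, and it does not give the D2D tradeoff.

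### B. D2D networks with repeated requests

A privacy key is spent after one use, and there is no server to replace it. New keys must be computed from the users' own broadcasts. We show that the cost of doing so is governed by

$$m:=\frac{KM-N}{K-1}\in[0,N]. \tag{1}$$

This quantity bounds the size of a secret on which all users could agree by public discussion.

### C. Contributions

a) **The long-run load** (Theorems 1–3). We prove a converse for arbitrary placement and cache updates, without collusion. Schemes that resist collusion meet it to within an additive $K$ and a factor of $3$, and exactly when $m\le 1/(K+1)$.

b) **Any number of rounds** (Theorem 4). One explicit polytope describes the loads, up to terms independent of $N$. To this accuracy, an observer who will make one more request is as harmful as one who knows the whole library.

c) **A single request** (Theorem 5). With interactive queries, we obtain the exact two-user tradeoff, and the large-library limit for fixed $K$ and $m$. For two users and $M\ge(N+1)/2$, the exact result also holds in the protocol of [1].

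**Remark 1 (What is not settled).** The exact long-run constant is not determined when $K(m+1)$ is comparable to $N$ or larger. Nor do we determine in general the load of a single request under the non-interactive protocol of [1].

### D. Paper organization

Section II gives the model and Section III the results. Sections IV and V contain the schemes and the converse bounds. The Appendices compare them.

### E. Notation convention

We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$ and $x^+=\max\{x,0\}$. The $n$-th unit vector of $\mathbb F_2^N$ is $\mathbf e_n$. Sums of subfiles are bitwise XORs. A subscript $-j$ refers to all users other than $j$.

## II. System Model

Let $K,N\ge2$ and $N/K\le M\le N$. The library $F=(F_1,\dots,F_N)$ consists of independent files of $B$ uniform bits.

*Placement Phase.* User $k$ draws private randomness $P_k$, independent of the library and across users. It stores $Z_k^1$, an arbitrary function of $(P_k,F)$.

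*Delivery Phase.* There are $L$ rounds, and user $k$ learns its demand $d_k^l\in[N]$ only at the start of round $l$. Its *local data* are its current cache $Z_k^l$, its randomness $P_k$, its demands so far, and all queries so far. A round has three steps.

1. The users broadcast queries computed from their local data. Queries are *simultaneous* if there is a single exchange, as in [1]. They are *interactive* if several successive exchanges are allowed.
2. User $k$ broadcasts a function $X_k^l$ of its local data. We write $X^l=(X_1^l,\dots,X_K^l)$.
3. From its local data and $X^l$, user $k$ recovers $F_{d_k^l}$ without error and computes its next cache $Z_k^{l+1}$.

The alphabets of the $P_k$ and of the queries do not grow with $B$.

*Privacy.* The *view* of a set $\mathcal C$ of users consists of $(P_k,Z_k^1)_{k\in\mathcal C}$, all queries and all signals.

- *Basic privacy* requires that the law of each user's view depend on the demand array $(d_k^l)$ only through that user's own demands.
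- *Strong privacy*, following [8], requires the same of the pair (view, $F$).
- Either notion holds *against collusion* if it holds for every nonempty proper subset $\mathcal C$ in place of a single user.

The model of [1] is the case of $L=1$, basic privacy and simultaneous queries.

*Loads.* Consider schemes with $B\to\infty$ that satisfy, for every demand array and every round,

$$H(Z_k^l)\le MB+o(B),\qquad \sum_k H(X_k^l)\le R_lB+o(B).$$

The vectors $(R_1,\dots,R_L)$ so obtained, and their limits, are *achievable*. Let $R_L^\star$ be the least achievable value of $\frac1L\sum_lR_l$. The *long-run load* is $R_\infty^\star=\limsup_{L\to\infty}R_L^\star$.

Memory sharing is valid, since independent schemes can be run on disjoint parts of the files.

## III. Main Results

### A. Results for the long-run load

**Theorem 1 (Converse).** Assume basic privacy, with no collusion and with interactive queries allowed. Every achievable vector satisfies

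$$\sum_{j=1}^{s}\frac{s-j+1}{N-j+1}\,R_{a+j}\ \ge\ s-m \tag{2}$$

for all $a\ge0$ and $s\in[N]$ with $a+s\le L-1$. Under strong privacy, (2) also holds when $a+s=L$.

Let $\mathcal P_L(m)$ be the set of $\mathbf r\in[0,1]^L$ such that

$$\sum_{b=a+1}^{L}\big(1-r_{a+1}-\dots-r_b\big)^+\le m\qquad\text{for all }a\in[0:L-1]. \tag{3}$$

**Theorem 2 (Scheme D).** For every $\mathbf r\in\mathcal P_L(m)$, the loads

$$R_l=Nr_l+(K-1)(1-r_l)$$

are achievable with simultaneous queries and strong privacy against collusion.

Define

$$\varphi(m)=\frac{2(s-m)}{s(s+1)},\qquad s=\lfloor 2m\rfloor+1. \tag{4}$$

Then $\varphi(m)\ge 1/(2m+1)$, with equality when $2m$ is an integer.

**Theorem 3 (Long-run optimality).** For either privacy notion, either query protocol, and with or without collusion,

$$(N-m)\varphi(m)\ \le\ R^\star_\infty\ \le\ \min\Big\{N\varphi(m)+(K-1)\big(1-\varphi(m)\big),\ \sum_{i=1}^N\Big(1-\frac mN\Big)^i\Big\}. \tag{5}$$

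The two sides differ by less than $K$, and by a factor of at most $3$. If $m\le 1/(K+1)$, then $R^\star_\infty=N(1-m)$ exactly.

In particular, $R_\infty^\star\sim N\varphi(m)$ whenever $K=o(N)$ and $KM=(1+o(1))N$.

The second upper bound in (5) comes from Scheme A with more virtual users. In the long run, that scheme is therefore order optimal among all schemes. When $1\ll m\ll N/K$, its load is asymptotically twice the optimum.

### B. Results for any number of rounds

**Theorem 4 (Load region).** Let $N\ge L$. The following hold with or without collusion, and for either query protocol unless stated otherwise.

(a) Assume strong privacy. For each $\mathbf r\in\mathcal P_L(m)$, the loads $R_l=Nr_l+K-1$ are achievable. Conversely, every achievable vector satisfies $R_l\ge(N-L+1)r_l$ for all $l$, for some $\mathbf r\in\mathcal P_L(m)$.

(b) Assume basic privacy. Both statements hold for $(R_1,\dots,R_{L-1})$, with $\mathcal P_{L-1}(m)$ in place of $\mathcal P_L(m)$. In the achievability statement one may take $R_L=N$. If queries are interactive and $N>2(K-1)L$, one may take $R_L=KL$.

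Fix $K$, $L$ and $m$, and let $N$ grow. Under strong privacy, the loads can stay bounded if and only if $L\le m$. Under basic privacy with interactive queries, they can stay bounded if and only if $L\le m+1$.

### C. Results for a single request

**Theorem 5 (Single request).** Assume $L=1$, basic privacy and interactive queries.

(a) For $K=2$, every $N\ge2$, and $m=2M-N\in[0,N]$,

$$R_1^\star=\max\Big\{2-\frac{Nm}{N-1},\ \ 2-\frac1N-m,\ \ 1-\frac mN\Big\}. \tag{6}$$

For $m\ge1$, this value is also the optimum with simultaneous queries.

(b) For fixed $K$ and $m$, with or without collusion,

$$\lim_{N\to\infty}R^\star_1=K-\min\{1,m\}.$$

The schemes behind Theorem 5 rely on the files being uniform and unknown to the users. For $m<1$, Theorem 4(a) shows that the load is linear in $N$ once the library is known.

### D. Numerical evaluations

The table evaluates (5) for $K=10$ and $N=10^4$.

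| $M$ | $m$ | Converse | Scheme D | Virtual users |
|---|---|---|---|---|
| 1000.9 | 1 | 3333.0 | 3339.3 | 6320.8 |
| 1009 | 10 | 475.7 | 484.8 | 999.0 |
| 1090 | 100 | 49.3 | 58.7 | 99.0 |

## IV. Achievable Schemes

### A. Example of Scheme D

Let $K=2$ and $M=(N+1)/2$, so that $m=1$. Cut every file into three columns. Each user owns half of each column.

In each round, one column of the whole library is broadcast, in cyclic order. While a column goes by, each user computes two keys for the half it does not own. It uses them in the next two rounds to fetch that half privately.

Between rounds, a user holds $2$, $1$ and $0$ keys for the three columns. Each key has size $1/6$, so the keys occupy half a file. The load is $N/3+2/3$ in every round.

Scheme D thus combines the keys of [8] with renewal by streaming [11], [12]. Staggering the columns halves the memory needed for keys, and this is what matches the converse.

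### B. Proof of Theorem 2: Description of Scheme D

Rounding $\mathbf r$ upward preserves (3). We may therefore assume that every $r_lC$ is an integer for some $C$.

*File Partitioning.* Split $F_n$ into equal subfiles $F_{n,c,j}$, with column $c\in\mathbb Z_C$ and owner $j\in[K]$. For $\mathbf v\in\mathbb F_2^N$, put $F_{\mathbf v,c,j}=\sum_nv_nF_{n,c,j}$. Round $l$ *refreshes* the next $r_lC$ columns in cyclic order.

*Placement Phase.* User $k$ permanently stores all $F_{n,c,k}$. It draws independent uniform vectors $\mathbf p_k^1,\dots,\mathbf p_k^L\in\mathbb F_2^N$.

For each round $b$ and each column $c$ not refreshed in round $b$, user $k$ will need the key

$$\big(F_{\mathbf p_k^b,c,j}:j\ne k\big).$$

If $c$ is not refreshed before round $b$, this key is stored during placement. Otherwise it is computed at the last refresh of $c$ before round $b$. It is erased after round $b$.

*Delivery Phase.* In round $l$, user $k$ sends $\mathbf q_k^l=\mathbf p_k^l+\mathbf e_{d_k^l}$. For each refreshed column $c$, user $j$ broadcasts $F_{n,c,j}$ for all $n$. For each other column, it broadcasts $F_{\mathbf q_k^l,c,j}$ for all $k\neq j$.

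*Decodability.* Refreshed columns arrive uncoded. For the others, $F_{d_k^l,c,j}=F_{\mathbf q_k^l,c,j}+F_{\mathbf p_k^l,c,j}$.

*Privacy.* The view of $\mathcal C$ is a function of $F$, the randomness and demands of $\mathcal C$, and the queries of the other users. For every demand array, those queries are uniform and independent of the rest of this list.

*Performance.* The load of round $l$ is $Nr_l+(K-1)(1-r_l)$.

After round $a$, a user holds the key for round $b>a$ and column $c$ exactly when $c$ is refreshed in none of the rounds $a+1,\dots,b$. Such columns form a fraction $(1-r_{a+1}-\dots-r_b)^+$ of all columns. By (3), the cache size is at most $\frac NK+\frac{K-1}{K}m=M$. ∎

### C. Two further schemes for Theorem 3

In both schemes, user $j$ stores the $j$-th of $K$ equal pieces of every file and is the only sender for that piece. Both use simultaneous queries. Both are strongly private against collusion, by the argument given for Scheme D.

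*Virtual users.* Identify $[N]$ with $\mathbb Z_N$, and let $P_k$ be uniform on $\mathbb Z_N^L$. Sender $j$ serves $U=(K-1)N^L$ effective users $(k,P)$, where $k\ne j$ and $P\in\mathbb Z_N^L$. It uses the placement of [2] with parameter $\theta=\lfloor mU/N\rfloor$. Real user $k$ stores the cache of $(k,P_k)$, so its memory is $\frac NK+\frac{K-1}K\frac{N\theta}{U}\le M$.

In round $l$, user $k$ announces $u_k^l=d_k^l-P_k(l)$, and effective user $(k,P)$ is assigned the demand $P(l)+u_k^l$. By [4], any demands of the $U\ge N$ effective users can be served with load at most

$$\frac{\binom U{\theta+1}-\binom{U-N}{\theta+1}}{\binom U\theta}=\sum_{i=1}^N\frac{\binom{U-i}{\theta}}{\binom U\theta}\le\sum_{i=1}^N\Big(1-\frac\theta U\Big)^i,$$

measured in pieces. There are $K$ senders and each piece has size $1/K$, so this also bounds the total load. As $L\to\infty$, $\theta/U\to m/N$. This gives the second upper bound in (5).

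*The point $m=1/(K+1)$.* This is a renewable scheme in the spirit of the small-cache codes of [18], [9]. Fix a sender $j$, and split its piece of $F_n$ into equal parts $y_{n,0},\dots,y_{n,K}$. Each user $k\ne j$ holds the key $\sum_n(y_{n,k}+p_{k,n}y_{n,0})$, where $\mathbf p_k$ is uniform and fresh in each round.

Given the queries $\mathbf q_k=\mathbf p_k+\mathbf e_{d_k}$, the sender broadcasts

$$y_{n,k}+q_{k,n}y_{n,0},\qquad n\in[N],\ k\in[K].$$

User $k$ adds its key to the $N$ symbols with index $k$ and obtains $y_{d_k,0}$. The other parts of its piece follow.

For the next round, the $K$ broadcast symbols of file $n$ are renamed $y_{n,0}$ and $(y_{n,k})_{k\ne j}$, and the old $y_{n,0}$ is renamed $y_{n,j}$. This change of basis is public and invertible. Every new key is a function of the broadcast just heard.

Hence the load $NK/(K+1)=N(1-m)$ is achievable in every round. Memory sharing with the trivial point $(m,R)=(0,N)$ covers $m\le1/(K+1)$.

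### D. Simulating a trusted party

An *assisted* scheme has a trusted party holding a secret $S$. The secret is independent of all other randomness and uniform on a finite set that does not grow with $B$. Placement may depend on $S$. At the start of round $l$, the party learns the demands and privately gives user $k$ an instruction $\tau_k^l(S,\mathbf d^{1:l})$, a bit string of fixed length. Instructions are part of a user's local data and view.

**Lemma 1.** Let $N>2(K-1)L$. Loads achievable by an assisted scheme with basic privacy against collusion are achievable with the same privacy, without assistance, using interactive queries.

*Proof.* We first replace the trusted party by correlated placement randomness, using one-time truth tables [15]. We then extract that randomness from the library.

*Step 1: tables.* Give user $k$ independent uniform shifts $\rho_k^l\in\mathbb Z_N$ and pads $\kappa_k^l$. For each $l$ and each array $\mathbf u^{1:l}$ over $\mathbb Z_N$, form the table entry

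$$\big(\tau_k^l(S,\mathbf u^{1:l}-\boldsymbol\rho^{1:l})+\kappa_k^l:\ k\in[K]\big).$$

Split each entry independently into $K$ uniformly random XOR shares, one per user. All of this takes $O(1)$ bits of memory.

In round $l$, the users announce $u_k^l=d_k^l+\rho_k^l$. They then announce their shares of the selected entry, and each user removes its own pad.

A proper subset $\mathcal C$ can simulate these data from its instructions alone:

- Its shifts, pads and shares are independent and uniform.
- So are the outsiders' values $u_k^l$ and the outsiders' padded instructions.
- The outsiders' announced shares are uniform subject to the correct sum.

Privacy is thus preserved. The total placement randomness $\Sigma$ is uniform on a set whose size $Q$ does not depend on $B$.

*Step 2: a seed.* Let $\mathbb F=\mathbb F_{2^c}$ with $c\ge N$. Read the first $Kc$ bits of $F_n$ as $x_{n,1},\dots,x_{n,K}\in\mathbb F$. Deliver these prefixes separately, by Scheme D with one column and $\mathbf r=\mathbf 0$, where user $j$ owns the $x_{n,j}$. This costs $O(1)$ bits of memory and load.

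As in rank-metric secrecy codes [17], choose $\alpha_1,\dots,\alpha_N\in\mathbb F$ linearly independent over $\mathbb F_2$, and set

$$\sigma=\sum_{n,j}\alpha_nx_{n,j}.$$

Fix the demands, all vectors $\mathbf p_k^l$ of the prefix scheme, and a user $j\notin\mathcal C$. The prefix view of $\mathcal C$ depends on $(x_{n,j})_n$ only through at most $2(K-1)L<N$ combinations with binary coefficients. Some nonzero $\mathbf v\in\mathbb F_2^N$ is orthogonal to all of them.

For $\lambda\in\mathbb F$, adding $\lambda\mathbf v$ to $(x_{n,j})_n$ leaves that view unchanged and adds $\lambda\sum_n\alpha_nv_n$ to $\sigma$. Since $\sum_n\alpha_nv_n\ne0$, the seed $\sigma$ is uniform and independent of the prefix view.

*Step 3: composition.* Map $Q\lfloor2^c/Q\rfloor$ values of $\sigma$ evenly onto the values of $\Sigma$. For these values, run Step 1 on the remaining bits of the files. For the other values, set a flag in every cache, store disjoint pieces, and broadcast all remaining bits in each round.

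This is a valid placement, because $\sigma$ is a function of $F$. The prefix view is independent of $\sigma$ and of all other data used on the remaining bits. The two parts of the view are therefore independent, and each has a law depending only on the demands of $\mathcal C$.

Privacy and decoding are exact. Each load rises by at most $NQ/2^c$, which can be made arbitrarily small. ∎

### E. The last round: achievability in Theorems 4(b) and 5(b)

By Lemma 1, it suffices to give an assisted scheme. It hides the file labels, an idea also used in [16], [7].

*Placement Phase.* The secret is a uniform permutation $\pi$ of $[N]$. Put $V_{\pi(n)}=F_n$, and apply the placement of Scheme D for $L-1$ rounds to the library $V$.

*Delivery Phase.* In every round, user $k$ is told $\pi(d_k^l)$. Rounds $1,\dots,L-1$ follow Scheme D on $V$.

In round $L$, the trusted party chooses, by a fixed rule, a set $\mathcal D$ of exactly $KL$ files that contains all demands of all rounds. It tells everyone the set $\pi(\mathcal D)$. The owners then broadcast $V_i$ for all $i\in\pi(\mathcal D)$, at load $KL$.

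*Privacy.* The library $V$ is uniform and independent of $\pi$. The outsiders' queries are independent of both. Given the positions of the files demanded by $\mathcal C$, the set $\pi(\mathcal D)$ is a uniform $KL$-subset containing them. The law of the view thus depends only on the demands of $\mathcal C$.

For $L=1$, this gives the point $(m,R)=(0,K)$. Theorem 2 with $r_1=0$ gives $(1,K-1)$, a point of Scheme C in [1]. Memory sharing yields $R_1^\star\le K-\min\{1,m\}$ for $N>2(K-1)$.

### F. Achievability in Theorem 5(a)

Let $\mathcal V=\bigoplus_n\mathcal F_n$ be the space of binary linear forms in the subfiles, where $\mathcal F_n$ belongs to file $n$. A *linear design* consists of cache subspaces $\mathcal Z_k$ and signal subspaces $\mathcal X_k(\mathbf d)\subseteq\mathcal Z_k$ such that

$$\mathcal F_{d_k}\subseteq\mathcal Z_k+\mathcal X_1(\mathbf d)+\mathcal X_2(\mathbf d).$$

**Lemma 2.** Suppose that, for each $k$ and $d_k$, the tuples $(\mathcal Z_k,\mathcal X_1(\mathbf d),\mathcal X_2(\mathbf d),\mathcal F_{d_k})$ for the different demands of the other user are carried onto one another by automorphisms of $\mathcal V$. Then the design yields an assisted scheme with basic privacy and the same memory and load.

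*Proof.* The trusted party chooses independent uniform ordered bases of all the subspaces. It identifies the subfiles of $F_n$ with the chosen basis of $\mathcal F_n$. This defines a linear evaluation map $E$ on $\mathcal V$, which is uniform and independent of the bases. Caches and signals are the values of $E$ on the corresponding bases.

User $k$ is told all linear relations among the four bases in its tuple, which suffice for encoding and decoding. Apply an automorphism $\gamma$ to these bases and replace $E$ by $E\circ\gamma^{-1}$. The view is unchanged, and the distribution for one demand vector is carried to that for the other. ∎

The corner points $(m,R)$ of (6) are

$$(0,2),\qquad \Big(1-\frac1N,\,1\Big),\qquad \Big(1,\,1-\frac1N\Big),\qquad (N,0).$$

Let $N\ge3$. The first point was obtained in Section IV-E, and the last is trivial.

For the other two, each user owns half of every file. We treat one half; the other is symmetric, and automorphisms of the two halves combine by direct sum. Let $\mathcal A_n=\langle a_{n,1},\dots,a_{n,N}\rangle$ be this half of file $n$. The *owner* stores every $\mathcal A_n$, demands $d'$, and sends $\mathcal X$. The *reader* stores $\mathcal H$ and demands $d$. Then $m=\dim\mathcal H/N$ and $R=\dim\mathcal X/N$.

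Up to automorphism, the owner's tuple is determined by $\dim\mathcal X$ and $\dim(\mathcal X\cap\mathcal A_{d'})$. List the files other than $d$ as $n_2,\dots,n_N$.

*The point $(1,1-1/N)$.* Take

$$\mathcal H=\langle a_{n,1}:n\in[N]\rangle,\qquad \mathcal X=\langle a_{d,i}+a_{n_i,1}:i\ge2\rangle.$$

The reader recovers $\mathcal A_d$, and its tuple does not involve $d'$. Moreover, $\mathcal X\cap\mathcal A_n=0$ for every $n$.

*The point $(1-1/N,1)$.* Take $\mathcal H=\langle a_{n,1}+a_{1,1}:n\ge2\rangle$ and

$$\mathcal X=\begin{cases}\langle a_{d,1},\ \ a_{d,i}+a_{n_i,1}\ (i\ge2)\rangle,& d'=d,\\[2pt] \langle a_{d',1},\ a_{d,2},\ \ a_{d,i}+a_{n_i,1}\ (i\ge3)\rangle,& d'\ne d,\text{ choosing } n_2=d'.\end{cases}$$

In both cases,

$$\mathcal H\oplus\mathcal X=\mathcal H\oplus\mathcal A_d,\qquad \dim(\mathcal X\cap\mathcal A_d)=\dim(\mathcal X\cap\mathcal A_{d'})=1.$$

So $\mathcal X$ is the graph of a linear map $\mathcal A_d\to\mathcal H$ of rank $N-1$. This fixes the reader's tuple up to automorphism.

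Lemmas 2 and 1 now give both points.

*The case $N=2$.* No assistance is needed. The point $(0,2)$ broadcasts the library. Let $\mathbf q=\mathbf p+\mathbf e_d$ with $\mathbf p$ uniform.

- For $(1/2,1)$, the reader stores $\sum_n(a_{n,1}+p_na_{n,2})$, and the owner sends both symbols $a_{n,1}+q_na_{n,2}$.
- For $(1,1/2)$, the reader stores both symbols $a_{n,1}+p_na_{n,2}$, and the owner sends $\sum_n(a_{n,1}+q_na_{n,2})$.

In each case the reader obtains $a_{d,2}$ and then $a_{d,1}$. Privacy follows as for Scheme D.

*Simultaneous queries for $m\ge1$.* It suffices to treat the point $(1,1-1/N)$ for $N\ge3$. There $\mathcal X$ depends only on $d$, so choose one basis of it for each $d$. Give the reader, for every $d$, the matrix expressing this basis in the owner's cache basis.

The reader's only query contains the matrix for its actual demand, its masked demand $u_k$, and its prefix query. The table shares are now needed only for decoding, so they travel with the signals.

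The matrix received by the owner is already determined by its instruction. The stored matrices leak nothing to the reader either. Indeed, when the owner's demand changes, the automorphism in Lemma 2 can be taken to be the identity on the owner's half. We can then leave the owner's cache basis and signal bases, and hence all these matrices, unchanged.

## V. Converse Bounds for Arbitrary Placement

Entropies are divided by $B$, and terms that vanish as $B\to\infty$ are suppressed. Private randomness and queries have bounded entropy, so conditioning on them changes nothing at this scale. In this sense, the following hold for every fixed demand array.

- **(F1)** $X_k^l$ is a function of $Z_k^l$.
- **(F2)** $F_{d_k^l}$ and $Z_k^{l+1}$ are functions of $(Z_k^l,X^l)$.
- **(F3)** $F$ is a function of $(Z_1^l,\dots,Z_K^l)$.

Fact (F3) holds because any file may be demanded in round $l$, and that round can be simulated from the users' local data.

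### A. Example of converse

Let $K=2$, $M=N/2$ and $L=2$. The caches are independent, and they remain so given the broadcast. If both users demand $F_n$ in round 1, the broadcast $X^1$ must therefore reveal $F_n$.

User 2 can check whether $X^1$ reveals $F_n$. By privacy, it still does so if user 1 postpones its request for $F_n$ to round 2. Now user 1 can make the same check. So $X^1$ reveals $F_n$ even if user 2 never asks for it.

In this last scenario, $X^1$ was sent before $n$ was known. It must reveal every file, so $R_1\ge N$.

### B. Proof of Theorem 1

The first step uses total correlation as in secret-key converses [14].

**Lemma 3.** Suppose that all users demand file $n_i$ in round $a+i$, for each $i\in[s]$. Then

$$\sum_{i=1}^sH\big(F_{n_i}\mid X^{a+1:a+i},F_{n_1},\dots,F_{n_{i-1}}\big)\le m. \tag{7}$$

*Proof.* Write $Z_k=Z_k^{a+1}$ and

$$\Psi(U)=\sum_kH(Z_k\mid U)-H(Z_1,\dots,Z_K\mid U)\ \ge0.$$

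By (F3), $\Psi(\emptyset)\le KM-N=(K-1)m$.

Suppose that $Y$ is a function of $(Z_k,U)$ for each of $t\ge1$ users $k$. Then

$$\Psi(U)-\Psi(U,Y)=\sum_kI(Z_k;Y\mid U)-H(Y\mid U)\ge(t-1)H(Y\mid U).$$

Adjoin to $U$ the signals of round $a+1$ one at a time, then $F_{n_1}$, then the signals of round $a+2$, and so on. By (F1) and (F2), we may take $t=1$ for each signal and $t=K$ for each file. Summing the decrements gives (7). ∎

*Moving the demands into the future.* Let $n_1,\dots,n_s$ be distinct. Consider three demand arrays, in which every unspecified demand is file $1$.

- $\mathbf D_0$: every user demands $n_i$ in round $a+i$.
- $\mathbf D_1$: user 1 demands $n_i$ in round $a+i+1$, and the others act as in $\mathbf D_0$.
- $\mathbf D_2$: user 1 acts as in $\mathbf D_1$, and the others always demand file $1$.

These arrays exist because $a+s\le L-1$.

The tuple $(X^{1:L},F_{n_1},\dots,F_{n_s})$ is the same function of user 2's view under $\mathbf D_0$ and $\mathbf D_1$. It is the same function of user 1's view under $\mathbf D_1$ and $\mathbf D_2$. By basic privacy, its law is the same under all three arrays. Hence (7) holds under $\mathbf D_2$.

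Under $\mathbf D_2$, causality shows that $X^{a+1:a+i}$ does not depend on the indices $n_i,\dots,n_s$.

Under strong privacy, the law of $(X^{1:L},F)$ is the same for all arrays, as one sees by changing one user's demands at a time. We may then take $\mathbf D_2$ to be the all-ones array, which also covers $a+s=L$.

*Averaging over the files.* This step follows the sequential averaging used in caching converses such as [5]. Choose $(n_1,\dots,n_s)$ uniformly among tuples of distinct indices. Let $h_i$ be the mean of the $i$-th term of (7) under $\mathbf D_2$, and put $S_i=h_1+\dots+h_i$. Then $S_s\le m$.

By the chain rule, the conditioning in the $i$-th term has mean entropy at most $S_{i-1}+\sum_{j\le i}R_{a+j}$. This conditioning does not depend on $n_i$, which is uniform over the remaining $N-i+1$ files. Subadditivity therefore gives

$$(N-i+1)h_i\ \ge\ N-S_{i-1}-\sum_{j\le i}R_{a+j}.$$

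Equivalently, $(N-i+1)S_i\ge(N-i)S_{i-1}+N-\sum_{j\le i}R_{a+j}$. Induction from $S_0=0$ yields

$$S_i\ \ge\ i-\sum_{j\le i}\frac{i-j+1}{N-j+1}R_{a+j}.$$

The induction step uses the identities

$$(N-i)(i-1)+N=i(N-i+1),$$
$$(N-i)(i-j)+N-j+1=(N-i+1)(i-j+1).$$

Taking $i=s$ proves (2). ∎

### C. Converse in Theorem 5(b)

Let $L=1$ and $N\ge K$. Average all entropies over a uniform vector $\mathbf d$ of distinct demands.

By privacy, $(X,F_{d_k})$ has the same law as under the demand vector $(d_k,\dots,d_k)$. An averaged expression in the signals and one demanded file therefore does not depend on whose file it is. Call that file $W$. Lemma 3 with $s=1$ gives

$$I(W;X)\ge(1-m)^+. \tag{8}$$

Choosing $W=F_{d_j}$ and using (F1) and (F2),

$$H(X_j\mid X_{-j},W)\ \ge\ H(X_j\mid Z_{-j},F_{d_j})\ \ge\ H(F_{\mathbf d_{-j}}\mid Z_{-j},F_{d_j}). \tag{9}$$

By Han's inequality, the last term is at least $\frac{K-1}{N-1}\big(N-1-(K-1)M\big)$. Also $R\ge H(X)\ge I(W;X)+\sum_jH(X_j\mid X_{-j},W)$. Hence

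$$R\ \ge\ (1-m)^++(K-1)\,\frac{N-K-(K-1)^2m}{N-1}.$$

The right side tends to $K-\min\{1,m\}$. ∎

### D. Converse in Theorem 5(a)

Keep the same averaging, with $K=2$, and define

$$\begin{aligned}
e&=I(X_1;W)+I(X_2;W), & g&=I(X_1;X_2\mid W),\\
u&=\sum_{k=1}^2H(F_{d_1}\mid Z_k), & v&=\sum_{k=1}^2H(F_{d_1}\mid Z_k,F_{d_2}).
\end{aligned}$$

Since $I(W;X)=e+g-I(X_1;X_2)$, inequality (8) gives $e+g\ge1-m$.

We have $\sum_kH(F\mid Z_k)\ge2(N-M)=N-m$. Subadditivity then gives

$$Nu\ge N-m,\qquad u+(N-1)v\ge N-m.$$

*The third bound.* Decodability gives $R\ge u\ge1-m/N$.

*The second bound.* Write $H(X_j)=I(X_j;W)+g+H(X_j\mid X_{-j},W)$ and apply (9). This gives $R\ge e+2g+v$, so

$$R\ \ge\ 1-m+\frac{N-m-u}{N-1}+g. \tag{10}$$

Substituting $u\le R$ and $g\ge0$ gives $R\ge2-1/N-m$.

*The first bound.* For $N=2$, independence of the files and (8) give $R\ge2I(W;X)\ge2-2m$, as required.

Let $N\ge3$ and fix a file $i$. For $n\ne i$, let $Y_n$ be user 2's signal under demands $(i,n)$, and let $Y_n'$ be user 1's signal under $(n,i)$. All these signals are computed from the same caches. Decodability and $I(Y_n;Z_1)\ge I(Y_n;Y_n')$ give

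$$H(Y_n)+H(Y_n')\ge\sum_kH(F_i\mid Z_k)+I(Y_n;Y'_n)+H(Y_n\mid Z_1,F_i)+H(Y_n'\mid Z_2,F_i). \tag{11}$$

The tuple $\mathbf Y=(Y_n)_{n\ne i}$ is a function of $Z_2$, and $\mathbf Y'=(Y'_n)_{n\ne i}$ is a function of $Z_1$. Thus

$$I(\mathbf Y';Z_2\mid F_i)+I(\mathbf Y;Z_1\mid\mathbf Y',F_i)\le I(Z_1;Z_2\mid F_i).$$

Together with independence of the files, this gives

$$\begin{aligned}
&H(\mathbf Y\mid Z_1,F_i)+H(\mathbf Y'\mid Z_2,F_i)+I(Z_1;Z_2\mid F_i)\\
&\qquad\ge H(\mathbf Y,\mathbf Y'\mid F_i)\ \ge\ \sum_{n\ne i}I(F_n;Y_n,Y_n')\\
&\qquad\ge\sum_{n\ne i}\big[I(F_n;Y_n)+I(F_n;Y_n')-I(Y_n;Y_n')\big].
\end{aligned} \tag{12}$$

By (F3), the mean of $I(Z_1;Z_2\mid F_i)$ over $i$ is at most

$$2M-(2-u)-(N-1)=m+u-1.$$

Sum (11) over $n$, apply subadditivity and (12), and average over $i$. The terms $I(Y_n;Y_n')$ cancel, leaving

$$R\ \ge\ u+e-\frac{m+u-1}{N-1}\ \ge\ 1-m+\frac{N-m-u}{N-1}+(u-1)-g. \tag{13}$$

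Weight (10) by $\frac{N-2}{N-1}$ and (13) by $\frac1{N-1}$. The variable $u$ cancels, and

$$R\ \ge\ 2-\frac{Nm}{N-1}+\frac{N-3}{N-1}\,g\ \ge\ 2-\frac{Nm}{N-1}.\qquad∎$$

## VI. Conclusions

Over many requests, the optimal load of D2D private caching is within a factor of $3$ of $(N-m)\varphi(m)$, and exceeds it by less than $K$. This needs no assumption on the placement or on collusion, and it holds for both query protocols and both privacy notions. For fixed $K$, $L$ and $m$, hiding the file contents helps to first order in $N$ only in the final round.

The main remaining question is the exact long-run constant when $K(m+1)$ is at least of order $N$. There, key renewal and coded multicasting compete for the same memory.

## Appendix A: Proof of Theorem 3

*Converse.* Fix $s\in[N]$. Sum (2) over $a\in[0:L-s-1]$ and let $L\to\infty$. This gives $c_sR^\star_\infty\ge s-m$, where

$$c_s=\sum_{j=1}^s\frac j{N-s+j}\le\frac{s(s+1)}{2N-s+1}.$$

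The last step is Jensen's inequality, since the summand is concave in $j$.

Take $s=\lfloor2m\rfloor+1$. If $s\le N$, then $2N-s+1\ge2(N-m)$, so $R_\infty^\star\ge(N-m)\varphi(m)$. If $s>N$, use $c_N=N$ to get $R_\infty^\star\ge(N-m)/N$, and note that $\varphi(m)\le1/s<1/N$.

Taking $s=1$ gives $R^\star_\infty\ge N(1-m)$. Section IV-C attains this for $m\le1/(K+1)$.

*Achievability.* With $s$ as in (4), we have $\frac1{s+1}<\varphi(m)\le\frac1s$. Therefore

$$\sum_{i\ge1}\big(1-i\varphi(m)\big)^+=s-\frac{s(s+1)}2\varphi(m)=m.$$

So the constant vector $r_l=\varphi(m)$ lies in $\mathcal P_L(m)$ for every $L$. Theorem 2 gives the first upper bound in (5), and Section IV-C gives the second.

*Additive gap.* The first upper bound exceeds the lower bound by $m\varphi(m)+(K-1)(1-\varphi(m))$. Since $m(s-m)\le s^2/4$, we have $m\varphi(m)<1/2$. The gap is thus less than $K$.

*Multiplicative gap.* The second upper bound is at most $(N-m)\min\{1,1/m\}$, where the minimum is read as $1$ when $m=0$. Convexity of $1/(2m+1)$ gives $\varphi(m)\ge1/(2m+1)$. The ratio is therefore at most $(2m+1)\min\{1,1/m\}\le3$. ∎

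## Appendix B: Proof of Theorem 4

Achievability in (a) is Theorem 2. For (b), append $r_L=1$ to a vector in $\mathcal P_{L-1}(m)$, or use Section IV-E.

For the converse, put $r_l=\min\{1,R_l/(N-L+1)\}$. Use all $L$ rounds in case (a), and the first $L-1$ in case (b).

Fix $a$. The terms of (3) are nonincreasing, so its positive terms are the first $s$ for some $s$. There is nothing to prove if $s=0$. Otherwise $r_{a+1},\dots,r_{a+s}$ are all below $1$, and the left side of (3) equals

$$s-\sum_{j=1}^s\frac{s-j+1}{N-L+1}R_{a+j}\ \le\ s-\sum_{j=1}^s\frac{s-j+1}{N-j+1}R_{a+j}\ \le\ m,$$

by Theorem 1. ∎
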